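\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{comm}{Comment}[section]
\newcommand{\lead}[1]{\rightsquigarrow_{#1}}

\title{A Complete Calculus for the Existence of\\ Conditional Probability of Co-occurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional probabilities of random objects in general measurable spaces need not exist, so theorems about them assume that certain ones do. We determine all implications among such assumptions for countable families. For index sets $C$ and $D$, write $C\to D$ if $X_D$ has a regular conditional distribution given $X_C$. A relation arises in this way if and only if it satisfies two elementary rules and a resampling rule, which extends the theorem of Ionescu Tulcea by allowing coordinates to be discarded and drawn again along a countable ordinal. Prescribing that some objects are real-valued, or that some subfamilies are independent or have densities, adds one rule each. For finite families the known existence theorems turn out to be complete. For infinite families they are not, and no countable bound on the length of the resampling suffices. We deduce a necessary and sufficient condition for a prescribed collection of conditional probabilities to guarantee that consistent finite-dimensional laws extend to a process. No axiom beyond ZFC is used.
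\end{abstract}

\section{Introduction}\label{s1}

Co-occurrence data join objects of different kinds, such as words, images, diagnoses and locations. A model for them is usually specified through one collection of conditional probabilities and used through another. A mixture model gives the law of the observations given a latent class, and is asked for the law of one observation given the rest \cite{HP}. A structural causal model gives the law of an effect given its causes, and is asked for laws given an adjustment set \cite{BFPM}.

Wang and Yu \cite{WY} developed a calculus for these changes of index set when the random objects take values in arbitrary measurable spaces. Their conditional $E$-integral is an integral against a conditional probability of co-occurrence, and is defined provided that this kernel exists. Accordingly, many of their results say that if certain kernels exist, then so does another. They obtain kernels from compactness of a marginal law, from a density with respect to the product of the marginals, by marginalization, and by the chain rule \cite[Theorems 2.8, 4.3, 3.1 and 3.7]{WY}. This raises a basic question about any such calculus. Given that some conditional probabilities exist, exactly which others must exist?

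The question has content because of two classical examples. Dieudonn\'e \cite{Di} showed that regular conditional probabilities can fail to exist. Andersen and Jessen \cite{AJ} showed that consistent finite-dimensional laws can fail to extend to a process. There are two classical remedies. The first restricts the marginal laws, through the compact measures of Marczewski \cite{Ma} and the theorem of Ji\v{r}ina \cite{Ji}. It is well understood: Pachl \cite{Pa} and Faden \cite{Fa} characterized the laws that can be disintegrated against every other random object, and versions with a parameter can be found in Forr\'e \cite{Fo}. The second remedy is the theorem of Ionescu Tulcea \cite{IT}, which assumes nothing about the spaces and makes new kernels out of given ones. To our knowledge, the exact reach of this second method has not been determined, even for finitely many random objects.

\emph{Contributions}. We determine it for every countable index set, both alone and in combination with the first remedy and with densities. Theorem \ref{t:sound} gives five rules obeyed by the existence of conditional probabilities. Four are familiar. The other is obtained by applying the theorem of Ionescu Tulcea to a process that may draw a coordinate several times. The main result is the converse, Theorem \ref{t:main}: \emph{every} relation obeying these rules is exactly the pattern of existence of some family of random objects. The family can be taken to have a fixed joint law on a product of real lines, with only the state spaces depending on the pattern. Thus a single family refutes all the statements that cannot be derived from given assumptions. From this we obtain an optimal extension theorem (Theorem \ref{t:ext}), which covers processes that do not satisfy the hypothesis of Ionescu Tulcea in any ordering or grouping of their coordinates.

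The form of the result parallels Armstrong's theorem on functional dependencies \cite{Ar}. It contrasts with conditional independence, which has no finite complete set of rules \cite{St}. Assumptions of conditional independence are not part of the calculus studied here.

The proof uses sets of full outer measure, as in \cite{Di,AJ}, chosen by a Bernstein-type transfinite recursion. The difficulty is that points added to make one kernel exist may combine with other points and make a second kernel exist by accident. We prevent this by storing in each coordinate random linear checksums of the others, an idea borrowed from universal hashing \cite{CW}. Any tuple that passes all the checks then has a traceable history, and that history is a derivation by the rules.

\emph{Outline}. Section \ref{s2} defines the existence relation and Section \ref{s3} gives the rules. Section \ref{s4} states their completeness, and Section \ref{s5} treats the extension problem. Section \ref{s6} shows that long resampling and countability are both needed. Appendix \ref{aA} contains three lemmas, and Appendix \ref{aB} proves the results of the main text.

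\section{Conditional Probability of Co-occurrence and Its Existence Relation}\label{s2}

\subsection{Notation}
The index set $\Lambda$ is finite or countably infinite, except in Theorem \ref{t:unc}. Let $X_i:(\Omega,\mathscr F,P)\to(\Omega_i,\mathscr F_i)$, $i\in\Lambda$, be random objects. For $I\subset\Lambda$, the object $X_I=(X_i:i\in I)$ takes values in the measurable product $(\Omega_I,\mathscr F_I)$, and $\Omega_\emptyset$ is a single point. As in \cite{WY}, $P[X_I]$ is the law of $X_I$, and for $G_1\in\mathscr F$, $P[X_I,G_1]$ is the measure $G\mapsto P(\{X_I\in G\}\cap G_1)$. Inclusions need not be strict. The cardinality of $\mathbb R$ is $\mathfrak c$.

\subsection{Definitions and Theorems}

\begin{defn}
For disjoint $C,E\subset\Lambda$, a conditional probability $P[X_E|X_C]$ is a probability kernel $Q$ from $\Omega_C$ to $\Omega_E$ such that
\[
\int_G Q(x,H)\,P[X_C](dx)=P(X_C\in G,\ X_E\in H),\qquad G\in\mathscr F_C,\ H\in\mathscr F_E .
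\]
For arbitrary $C,D\subset\Lambda$, write $C\to D$ if $P[X_{D\setminus C}|X_C]$ exists. We call $\to$ the \emph{existence relation} of the family.
\end{defn}

\begin{comm}
Finite kernels are allowed in \cite[Definition 2.10]{WY}. Such a kernel has mass one outside a measurable null set, on which it can be redefined. So the two conventions give the same relation.
\end{comm}

The general conditional probability of co-occurrence also has events on both sides of the bar. These cause no further problem of existence.

\begin{thm}\label{t:events}
Let $C,E$ be disjoint. Then $C\to E$ if and only if $P[X_E,G_2|X_C,G_1]$ exists for all $G_1,G_2\in\mathscr F$, meaning that there is a finite kernel $Q'$ with
\[
\int_G Q'(x,H)\,P[X_C,G_1](dx)=P(\{X_C\in G,\ X_E\in H\}\cap G_1\cap G_2)
\]
for all $G\in\mathscr F_C$ and $H\in\mathscr F_E$.
\end{thm}

We next record the assumptions of compactness and density. Recall that a law is \emph{compact} if it is approximated from within by a class of sets in which every countable subclass with the finite intersection property has nonempty intersection. Every Borel law on $\mathbb R$ is compact.

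\begin{defn}
Let $N\subset\Lambda$. Let $\Delta$ be a nonempty collection of subsets of $\Lambda$ of \emph{finite character}: a set belongs to $\Delta$ if and only if all its finite subsets do. The family $(X_i)$ is \emph{$(N,\Delta)$-regular} if
\begin{enumerate}
\item[(i)] for $i\in N$, $\mathscr F_i$ is countably generated and $P[X_i]$ is compact;
\item[(ii)] for $I\in\Delta$, $P[X_I]\ll\prod_{i\in I}P[X_i]$.
\end{enumerate}
\end{defn}

\begin{comm}
The letters $N$ and $\Delta$ have this meaning throughout. Every family is $(\emptyset,\{\emptyset\})$-regular. For finite $\Lambda$, finite character just means that $\Delta$ is closed under subsets.
\end{comm}

\section{Transformation of Conditional Probability of Co-occurrence by Resampling}\label{s3}

Suppose that we hold a sample of $X_C$ and that $C\to D$. We can draw the coordinates in $D\setminus C$ and then discard those in $C\setminus D$. The result is a sample of $X_D$. Steps of this kind are used in partially collapsed Gibbs samplers \cite{DP}. We iterate them transfinitely.

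\begin{defn}
Let $\mathscr S$ be a relation between subsets of $\Lambda$. An \emph{$\mathscr S$-sequence} from $C_0$ to $C_\theta$ is a sequence $(C_\alpha)_{\alpha\le\theta}$, whose length $\theta$ is a countable ordinal, such that
\begin{enumerate}
\item[(i)] $(C_\alpha,C_{\alpha+1})\in\mathscr S$ for $\alpha<\theta$;
\item[(ii)] if $\lambda\le\theta$ is a limit ordinal, each $i\in C_\lambda$ belongs to $C_\alpha$ for all sufficiently large $\alpha<\lambda$.
\end{enumerate}
The sequence \emph{keeps} $K$ if $K\subset C_\alpha$ for every $\alpha\le\theta$.
\end{defn}

\begin{thm}\label{t:sound}
The existence relation of an $(N,\Delta)$-regular family satisfies the following rules.
\begin{enumerate}
\item[\rm(R1)] $\emptyset\to\Lambda$, and $C\to C$ for every $C$.
\item[\rm(R2)] If $C\to D$ and $D'\subset C\cup D$, then $C\to D'$.
\item[\rm(R3)] If some $\to$-sequence from $A$ to $B$ keeps $A$, then $A\to B$.
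\item[\rm(R4)] $C\to N$ for every $C$.
\item[\rm(R5)] $C\to D$ whenever $C\subset D\in\Delta$.
\end{enumerate}
\end{thm}

\begin{comm}
We call (R3) the \emph{resampling rule}. For the sequence $A,\ A\cup B,\ A\cup B\cup D$ it gives, with (R2), the chain rule
\begin{equation}\label{chain}
A\to B\ \text{ and }\ A\cup B\to D\quad\Longrightarrow\quad A\to B\cup D .
\end{equation}
For increasing sequences of length $\omega$ it is the theorem of Ionescu Tulcea. In general, a coordinate may be drawn only to help in drawing others, then discarded, and later drawn afresh.
\end{comm}

\section{The Completeness of the Rules and Its Consequences}\label{s4}

The following is our main result.

\begin{thm}\label{t:main}
A relation $\to$ between subsets of $\Lambda$ is the existence relation of an $(N,\Delta)$-regular family if and only if it satisfies {\rm(R1)--(R5)}. In that case the family can be chosen so that
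\begin{enumerate}
\item each $\Omega_i$ is a subset of $\mathbb R$ with its relative Borel $\sigma$-field, and $\Omega_i=\mathbb R$ for $i\in N$;
\item the objects $X_i$, $i\in I$, are independent for every $I\in\Delta$;
\item the law of $X_\Lambda$ as a random element of $\mathbb R^\Lambda$ depends only on $\Lambda$, $N$ and $\Delta$.
\end{enumerate}
In particular, the existence relations of arbitrary countable families of random objects are exactly the relations satisfying {\rm(R1)--(R3)}.
\end{thm}

The theorem identifies all consequences of a list of existence assumptions.

\begin{col}\label{c:derive}
Let $\mathscr H$ be any set of pairs $(C,D)$ with $C\subset D\subset\Lambda$. Let $\mathscr S$ consist of $\mathscr H$ and all pairs $(C,D)$ such that
\[
C=\emptyset,\qquad\text{or}\qquad D\subset C\cup N,\qquad\text{or}\qquad C\subset D\in\Delta .
\]
For $A\subset B$ the following are equivalent.
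\begin{enumerate}
\item $A\to B$ holds in every $(N,\Delta)$-regular family whose existence relation contains $\mathscr H$.
\item Some $\mathscr S$-sequence from $A$ to $B$ keeps $A$.
\end{enumerate}
Moreover, there is one family as in Theorem \ref{t:main} in which, for all $A\subset B$, the relation $A\to B$ holds exactly when condition 2 does.
\end{col}

For finitely many objects, the four ways of obtaining kernels recalled in the Introduction leave nothing out.

\begin{col}\label{c:finite}
If $\Lambda$ is finite, {\rm(R3)} can be replaced in Theorem \ref{t:main} by the chain rule \eqref{chain}.
\end{col}

Constructing a counterexample now amounts to checking the rules. Here are two instances.

\begin{col}\label{c:examples}
\begin{enumerate}
\item Let $\mathscr C$ be any collection of subsets of $\Lambda$ with $\emptyset\in\mathscr C$. There is a family in which $C\to D$ if and only if $C\in\mathscr C$ or $D\subset C$.
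\item For each $k\ge1$ there is a $k$-wise independent family in which $C\to D$ if and only if $C=\emptyset$, $D\subset C$ or $|C\cup D|\le k$.
\end{enumerate}
\end{col}

\begin{comm}
By part 1, the index sets on which one can condition obey no law at all. For example, a random field on $\mathbb Z^d$ can have conditional probabilities given every cofinite set of sites, and no nontrivial one given a nonempty finite set. The reverse can also happen. By part 2, even independence of all co-occurrences of order $k$ gives no conditional probability of order $k+1$.
\end{comm}

\section{Probability of Infinite Co-occurrence Given Finite-Dimensional Conditional Probabilities}\label{s5}

In this section no joint law is given. A \emph{consistent system} consists of measurable spaces $(\Omega_i,\mathscr F_i)$ and laws $P_F$ on $\Omega_F$, for finite $F\subset\Lambda$, that agree under marginalization. It \emph{extends} if some law on $\Omega_\Lambda$ has these marginals.

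\begin{thm}\label{t:ext}
Let $\Lambda\setminus N$ be infinite, and let $\mathscr H$ be a set of pairs $(C,D)$ of finite sets with $C\subset D\subset\Lambda$. The following are equivalent.
\begin{enumerate}
\item A consistent system extends whenever $(\Omega_i,\mathscr F_i)$ is the Borel real line for all $i\in N$ and, for all $(C,D)\in\mathscr H$, the law $P_D$ has a conditional probability given the coordinates in $C$.
\item There are pairs $(C_n,D_n)\in\mathscr H$, $n\ge1$, such that $C_{n+1}\subset D_n\cup N$ for all $n$, and each $i\in\Lambda\setminus N$ belongs to $C_n$ for all large $n$.
\end{enumerate}
\end{thm}

\begin{comm}
(i) The theorem of Ionescu Tulcea is the sufficiency of $C_n=\{1,\dots,n\}$, $D_n=C_{n+1}$. The case $\mathscr H=\emptyset$, $N=\emptyset$ recovers the counterexample of Andersen and Jessen.

(ii) Let $\Lambda=\{1,2,\dots\}$ and $N=\emptyset$, and let $\mathscr H$ consist of the pairs
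\[
C_n=\{1,\dots,n\}\cup\{n+2\},\qquad D_n=\{1,\dots,n+3\}.
\]
Condition 2 holds, so these kernels guarantee an extension. Consider the family given by Corollary \ref{c:derive} with $\Delta=\{\emptyset\}$. The inclusions $C_n\subset C_m\subset D_n$ force $m=n$. Hence $A\to B$ with $\emptyset\ne A\subsetneq B$ occurs only when $A=C_n$ and $B\subset D_n$ for some $n$. It follows that there are no nonempty sets $F_1\subsetneq F_2\subsetneq F_3$ with $F_1\to F_2\to F_3$. So the hypothesis of Ionescu Tulcea fails for every ordering and grouping of these coordinates.
\end{comm}

\section{The Length of Resampling and the Size of the Index Set}\label{s6}

One might expect (R3) to follow by iterating its case $\theta=\omega$. It does not, and no other countable bound is enough.

\begin{thm}\label{t:long}
For every countable ordinal $\eta$ there is a relation on the subsets of a countable set that satisfies {\rm(R1)}, {\rm(R2)}, and {\rm(R3)} for sequences of length at most $\eta$, but is not an existence relation.
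\end{thm}

Theorem \ref{t:main} as stated fails at the first uncountable cardinal.

\begin{thm}\label{t:unc}
Let $|\Lambda|=\aleph_1$. Let $C\to D$ mean that $C=\emptyset$, or $D\subset C$, or $C$ is finite and $D$ is countable. This relation satisfies {\rm(R1)--(R3)}, even for sequences of arbitrary ordinal length. It is not the existence relation of any family whose $\sigma$-fields $\mathscr F_i$ are countably generated.
\end{thm}

We do not have a characterization for uncountable index sets.

\appendix

\section{Lemmas}\label{aA}

We use two classical theorems.
\begin{enumerate}
\item[(IT)] Let $E_0,E_1,\dots$ be measurable spaces, and let $k_n$ be a probability kernel from $E_0\times\dots\times E_n$ to $E_{n+1}$. There is a probability kernel from $E_0$ to $\prod_{n\ge1}E_n$ whose finite-dimensional marginals are the iterated products of the $k_n$ \cite{IT}.
\item[(J)] If $Y$ takes values in a countably generated space and has a compact law, then $P[Y|X]$ exists for every random object $X$ \cite{Ji,Fa}; see also \cite[Theorem 2.8]{WY}.
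\end{enumerate}

\subsection{Composition of transitions}

Fix a consistent system $(P_F)$. Call a law on $\Omega_I$ \emph{correct} if its finite-dimensional marginals are the $P_F$. There is at most one such law.

Suppose that $\Omega_C$ carries a correct law and that $K\subset C\cap D$. A \emph{transition from $C$ to $D$ keeping $K$} is a probability kernel $T$ from $\Omega_C$ to $\Omega_{D\setminus K}$ with the following property: if $Y$ has the correct law on $\Omega_C$ and $V$ is drawn from $T(Y,\cdot)$, then $(Y_K,V)$ has a correct law on $\Omega_D$.

\begin{lem}\label{l:comp}
For $n\ge0$, let $T_n$ be a transition from $D_n$ to $D_{n+1}$ keeping $K_n$. If $D\subset\liminf_nK_n$ and $K\subset D\cap\bigcap_nK_n$, then there is a transition from $D_0$ to $D$ keeping $K$.
\end{lem}

\begin{proof}
Let $Y^0,V^0,V^1,\dots$ be the coordinates of $\Omega_{D_0}\times\prod_n\Omega_{D_{n+1}\setminus K_n}$, and put $Y^{n+1}=(Y^n_{K_n},V^n)$. By (IT) there is a kernel from $\Omega_{D_0}$ under which each $V^n$ is drawn from $T_n(Y^n,\cdot)$.

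For $i\in D$, the map $Y^n_i$ is one and the same coordinate projection for all large $n$. Call it $Y_i$. Then $Y=(Y_i)_{i\in D}$ is measurable and $Y_K=Y^0_K$. If $Y^0$ has the correct law, so does every $Y^n$. So does $Y$, because for finite $F\subset D$ we have $Y_F=Y^n_F$ for large $n$. The image of the kernel under $Y_{D\setminus K}$ is the required transition.
\end{proof}

The lemma includes finite compositions, by taking $D_{n+1}=D_n=K_n$ from some point on.

\subsection{Algebraically independent points}

Let $\mathbb Z_2$ be the compact ring of $2$-adic integers, $\mathbb Q_2$ its field of fractions, and $\nu$ its Haar probability measure. This measure is atomless and invariant under translation.

\begin{lem}\label{l:gen}
Let $J$ be countable, let $W\subset\mathbb Z_2^J$ be compact with $\nu^J(W)>0$, and let $\mathbb F$ be a subfield of $\mathbb Q_2$ with $|\mathbb F|<\mathfrak c$. Then the entries of some $u\in W$ are algebraically independent over $\mathbb F$.
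\end{lem}

\begin{proof}
Enumerate $J$ and choose the entries in turn, so that the section of $W$ over the chosen entries always has positive measure. By Fubini's theorem, the values of $u_n$ that preserve this property form a Borel set of positive measure. That set has cardinality $\mathfrak c$. Fewer than $\mathfrak c$ elements are algebraic over $\mathbb F(u_1,\dots,u_{n-1})$, so we can avoid them. Every finite initial segment of $u$ extends to a point of the closed set $W$. Hence $u\in W$.
\end{proof}

\subsection{A joint law with checksums}\label{ss:law}

In this subsection assume that $\Delta$ contains all singletons and all subsets of $N$.

A \emph{type} is a pair $(j,e)$ in which $j\in\Lambda\setminus N$, the set $e\subset\Lambda\setminus\{j\}$ is finite, and $e\cup\{j\}\notin\Delta$. There are countably many types. Choose $M\subset\{1,2,\dots\}$ and a list $(j_m,e_m)_{m\in M}$ of types in which every type appears infinitely often.

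A configuration has the following entries, all in $\mathbb Z_2$:
\begin{itemize}
\item a \emph{name} $p_i=(p_{i,k})_{k\ge0}$ for each $i\in\Lambda$;
\item a \emph{key} $h_m=(h_{m,i,k}:i\in e_m,\ 0\le k<m)$ and a \emph{tag} $s_m$ for each $m\in M$.
\end{itemize}
Its $i$th coordinate consists of $p_i$ and all $h_m,s_m$ with $j_m=i$. This coordinate ranges over a space $Z_i$, which is a countably infinite power of $\mathbb Z_2$. For $i\in N$, a point of $Z_i$ is just a name. Consider the equations
\begin{equation}\label{check}
s_m=\sum_{i\in e_m}\Bigl(p_{i,m}+\sum_{k<m}h_{m,i,k}\,p_{i,k}\Bigr),\qquad m\in M .
\end{equation}
Let $\Gamma_C$ be the closed set of points of $Z_C=\prod_{i\in C}Z_i$ that satisfy \eqref{check} whenever $e_m\cup\{j_m\}\subset C$. Let $\mu$ be the law on $Z_\Lambda$ under which all entries of names and keys are independent with law $\nu$, and the tags are given by \eqref{check}. Its marginals satisfy $\mu_C(\Gamma_C)=1$.

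Fix $C\subset\Lambda$. Call $m$ \emph{crossing} if $j_m\in C$ and $e_m\not\subset C$. For each crossing $m$ choose $i_m\in e_m\setminus C$, and call the entry $p_{i_m,m}$ a \emph{pivot}. Let $J_C$ be the set of positions of the following entries: the $p_{i,k}$ with $i\notin C$ that are not pivots, and the $h_{m,i,k}$ with $j_m\notin C$. Since $0\notin M$, no $p_{i,0}$ is a pivot.

\begin{lem}\label{l:law}
\begin{enumerate}
\item For $x\in\Gamma_C$ and $u\in\mathbb Z_2^{J_C}$, there is a unique $z=\Phi_C(x,u)\in\Gamma_\Lambda$ with $z_C=x$ and with entries $u$ at the positions $J_C$. The map $\Phi_C$ is continuous. Each name entry of $z$ is an integer polynomial in the entries of $x$ and the name entries of $u$.
\item The image of $\nu^{J_C}$ under $\Phi_C(x,\cdot)$ is a conditional law of $\mu$ given $z_C=x$.
\item If $C\in\Delta$, the coordinates $z_i$, $i\in C$, are independent under $\mu$.
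\end{enumerate}
\end{lem}

\begin{proof}
For crossing $m$, the key and tag in \eqref{check} are entries of $x$. The equation contains the pivot $p_{i_m,m}$ with coefficient one, and every other pivot in it has second index less than $m$. So these equations determine the pivots in increasing order of $m$, as polynomials of the stated kind. The equations with $j_m\notin C$ then determine their tags. The remaining equations hold because $x\in\Gamma_C$. This proves part 1.

Under $\mu$, condition on all keys and on all name entries other than pivots. Each crossing tag is then its pivot plus a function of earlier pivots. By translation invariance, the crossing tags are conditionally independent with law $\nu$. Thus the key entries, the name entries other than pivots, and the crossing tags together form an independent family with law $\nu$. The point $z_C$ is a function of the members of this family at positions outside $J_C$. This proves part 2.

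If $C\in\Delta$, every $m$ with $j_m\in C$ is crossing. Then all entries of $z_C$ belong to the independent family, which proves part 3.
\end{proof}

\section{Proofs of the Results in the Main Text}\label{aB}

\subsection{Proof of Theorem \ref{t:events}}
For sufficiency take $G_1=G_2=\Omega$. For necessity let $Q=P[X_E|X_C]$. Choose measurable $f,g$ with values in $[0,1]$ such that
\[
f(X_C)=P(G_1\mid X_C),\qquad g(X_C,X_E)=P(G_1\cap G_2\mid X_C,X_E).
\]
Put $Q'(x,dy)=g(x,y)Q(x,dy)/f(x)$ if $f(x)>0$, and $Q'(x,\cdot)=0$ otherwise. The required identity holds because $P[X_C,G_1]=f\cdot P[X_C]$ and $G_1\cap\{f(X_C)=0\}$ is null. \qed

\subsection{Proof of Theorem \ref{t:sound}}
Rule (R1) is immediate, and (R2) follows by taking a marginal of the kernel.

For (R3), let $(C_\alpha)_{\alpha\le\theta}$ be a $\to$-sequence, and put $K_{\alpha\gamma}=\bigcap_{\alpha\le\beta\le\gamma}C_\beta$. We show by induction on $\gamma$ that, for each $\alpha\le\gamma$, there is a transition from $C_\alpha$ to $C_\gamma$ keeping $K_{\alpha\gamma}$. The case $\alpha=\gamma$ is trivial. If $C\to D$, then $P[X_{D\setminus C}|X_C]$ is a transition from $C$ to $D$ keeping $C\cap D$. So the successor step follows from Lemma \ref{l:comp}.

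If $\gamma>\alpha$ is a limit, choose $\alpha=\gamma_0<\gamma_1<\cdots$ with supremum $\gamma$. Then $C_\gamma\subset\liminf_nK_{\gamma_n\gamma_{n+1}}$, and Lemma \ref{l:comp} applies again. Finally, a transition from $A$ to $B$ keeping $A$ is precisely a conditional probability $P[X_{B\setminus A}|X_A]$.

By (J), $C\to C\cup\{i\}$ for all $C$ and all $i\in N$. Adding the elements of $N$ one at a time and applying (R3) and (R2) gives (R4).

For (R5), let $f$ be the density of $P[X_D]$ and let $\pi=\prod_{i\in D\setminus C}P[X_i]$. The kernel is $f(x,y)\pi(dy)/\int f(x,y')\pi(dy')$ where the denominator is positive and finite, and $\pi$ on the remaining $P[X_C]$-null set. \qed

\subsection{Proof of Theorem \ref{t:main}}
Necessity is Theorem \ref{t:sound}. For the rest of this proof, $\to$ is an abstract relation satisfying (R1)--(R5).

Add to $\Delta$ all singletons and all subsets of $N$. Finite character is preserved, and (R5) still holds by (R1), (R2) and (R4). We may therefore use the law $\mu$ of Appendix \ref{ss:law}.

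We shall construct sets $S_i\subset Z_i$, with $S_i=Z_i$ for $i\in N$, such that the coordinates of $S_\Lambda=\prod_iS_i$ have existence relation $\to$ under the trace of $\mu$. Properties 1--3 then follow from Lemma \ref{l:law}(3) on fixing Borel isomorphisms of the $Z_i$ with $\mathbb R$.

\medskip\noindent\emph{Step 1. The state spaces.}
A \emph{task} is a quadruple $(C,D,x,W)$ such that $C\subset D$, $C\to D$, $x\in\Gamma_C$, and $W\subset\mathbb Z_2^{J_C}$ is compact of positive measure. There are at most $\mathfrak c$ tasks. List them as $(C_\tau,D_\tau,x^\tau,W_\tau)$, $\tau<\mathfrak c$, so that each appears unboundedly often.

We create points of the spaces $Z_i$ by recursion on $\tau$. Stage $\tau$ is \emph{active} if, for every $j\in C_\tau\setminus N$, the point $x^\tau_j\in Z_j$ was created at an earlier stage. Nothing happens at other stages.

At an active stage, let $\mathbb F_\tau$ be the field generated by the entries of $x^\tau$ and of the configurations $z^\sigma$ chosen at earlier active stages. Then $|\mathbb F_\tau|<\mathfrak c$. By Lemma \ref{l:gen}, choose $u^\tau\in W_\tau$ with entries algebraically independent over $\mathbb F_\tau$, and put
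\[
z^\tau=\Phi_{C_\tau}(x^\tau,u^\tau).
\]
The points $z^\tau_i$, $i\in D_\tau\setminus C_\tau$, are \emph{created at stage $\tau$}. For $j\notin N$, let $S_j$ be the set of all created points of $Z_j$.

Since $p_{i,0}$ is never a pivot,
\begin{equation}\label{fresh}
\text{for $i\notin C_\tau$, the entry $p_{i,0}$ of $z^\tau$ does not belong to $\mathbb F_\tau$.}
\end{equation}
Hence a point is created at most once, and two created points of $Z_i$ with the same name are equal.

\medskip\noindent\emph{Step 2. The prescribed kernels exist.}
Let $C\subset D$ and $C\to D$. For $x\in\Gamma_C$ and Borel $H\subset Z_{D\setminus C}$, put
\[
L(x,H)=\nu^{J_C}\{u:\Phi_C(x,u)_{D\setminus C}\in H\}.
\]
Suppose that $x\in\Gamma_C\cap S_C$ and $L(x,H)>0$. The set in braces contains a compact set $W$ of positive measure. The countably many points $x_j$, $j\in C\setminus N$, are all created before some stage, because $\mathfrak c$ has uncountable cofinality. So the task $(C,D,x,W)$ appears at an active stage, and that stage produces a point of $H\cap S_{D\setminus C}$. Thus $S_{D\setminus C}$ has outer measure one for $L(x,\cdot)$.

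The case $C=\emptyset$, $D=\Lambda$ shows that $S_\Lambda$ has outer $\mu$-measure one. Let $\Omega=S_\Lambda$, with its relative Borel $\sigma$-field and $P(H\cap\Omega)=\mu(H)$. Let $X_i:\Omega\to S_i$ be the coordinate maps. The relative Borel $\sigma$-field of $S_I$ is the product of those of its factors, and $P[X_I](H\cap S_I)=\mu_I(H)$.

For general $C\subset D$ with $C\to D$, the formula $Q(x,H\cap S_{D\setminus C})=L(x,H)$ defines a probability kernel on $\Gamma_C\cap S_C$. Extend it by a fixed law on the measurable null set $S_C\setminus\Gamma_C$. By Lemma \ref{l:law}(2), it is a conditional probability $P[X_{D\setminus C}|X_C]$. By (R2), the restriction to $C\subset D$ loses nothing.

\medskip\noindent\emph{Step 3. What the checksums reveal.}
Fix a stage $\rho$ with $C_\rho=\emptyset$ and $D_\rho=A\ne\emptyset$. Such a stage is active. Put
\[
t=z^\rho_A,\qquad \Lambda'=A\cup(\Lambda\setminus N).
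\]
An \emph{extension of $t$} is a point $x\in\Gamma_B\cap S_B$ with $A\subset B\subset\Lambda'$ and $x_A=t$. Every coordinate $x_i$ of an extension is a created point. Call the stage of its creation the \emph{date} of $i$, and let $B_\tau$ be the set of $i\in B$ of date at most $\tau$. The indices of date $\rho$ are exactly those in $A$.

\smallskip\noindent\textbf{Claim 1.} \emph{Let $\tau\ge\rho$ be a date occurring in an extension $x$, and suppose that $B_\tau\notin\Delta$. Then every $l\in B$ of date less than $\tau$ satisfies $l\in C_\tau$ and $x_l=x^\tau_l$. In particular, $B_\tau\subset D_\tau$.}

\smallskip
Let $l$ have date less than $\tau$. Suppose first that some $j\notin N$ has date $\tau$. By finite character there is a type $(j,e)$ with $l\in e\subset B_\tau$. Let $p_i$ and $p'_i$ be the names of $x_i$ and $z^\tau_i$.

For each $m$ of type $(j,e)$, both $x$ and $z^\tau$ satisfy \eqref{check}. They do so with the same key and tag, because $x_j=z^\tau_j$. Subtracting gives
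\begin{equation}\label{diff}
\sum_{i\in e}(p_{i,m}-p'_{i,m})+\sum_{i\in e}\sum_{k<m}h_{m,i,k}\,(p_{i,k}-p'_{i,k})=0 .
\end{equation}
Let $\mathbb F'$ be the field generated over $\mathbb F_\tau$ by the name entries of $u^\tau$. All $p'_{i,k}$ belong to $\mathbb F'$, by Lemma \ref{l:law}(1). So do all $p_{i,k}$ with $i\in e$, since either $x_i$ was created before stage $\tau$ or $x_i=z^\tau_i$.

As $j\notin C_\tau$, the $h_{m,i,k}$ are key entries of $u^\tau$. They are therefore algebraically independent over $\mathbb F'$, and \eqref{diff} gives $p_{l,k}=p'_{l,k}$ for $k<m$. Since $m$ can be arbitrarily large, $p_l=p'_l$. Now $p_{l,0}\in\mathbb F_\tau$, so \eqref{fresh} gives $l\in C_\tau$. The points $x_l$ and $x^\tau_l=z^\tau_l$ have the same name. If $l\notin N$ both are created points, and if $l\in N$ a point is its name. In either case they are equal.

Suppose next that every index of date $\tau$ lies in $N$. Then $\tau=\rho$, since $B\cap N\subset A$. We show that $l$ cannot exist. We have $l\notin A$, so $l\notin N$, and there is a type $(l,e)$ with $e\subset B_\rho$ and $e\cap A\ne\emptyset$. Consider an equation \eqref{check} of this type for $x$. Its key, its tag and the names indexed by $e\setminus A$ have entries in $\mathbb F_\rho$. The names indexed by $e\cap A$ consist of entries of $u^\rho$, because $C_\rho=\emptyset$. Each $p_{i,m}$, $i\in e\cap A$, has coefficient one in the equation. This contradicts algebraic independence, and Claim 1 is proved.

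\medskip\noindent\emph{Step 4. Every extension gives a derivation.}
Write $C\lead{K}D$ if some $\to$-sequence from $C$ to $D$ keeps $K$. Such sequences can be concatenated. Moreover,
\begin{equation}\label{concat}
E_n\lead{K_n}E_{n+1}\ \text{ and }\ K_n\subset K_{n+1}\ \ (n\ge0)\quad\Longrightarrow\quad E_0\lead{K_0}\textstyle\bigcup_nK_n .
\end{equation}
To see this, give each of the sequences positive length by repeating a term if necessary. Their concatenation has countable limit length, and $\bigcup_nK_n$ is an admissible last term.

\smallskip\noindent\textbf{Claim 2.} \emph{Let $x$ be an extension of $t$ with index set $B$.
\begin{enumerate}
\item[\rm(a)] If $\tau\ge\rho$ is a date in $x$ and $B_\tau\notin\Delta$, then $D_\tau\lead{B_\tau}B$.
\item[\rm(b)] $A\lead{A}B$.
\end{enumerate}}

We use induction on the \emph{height} of $x$, the least ordinal exceeding all its dates.

First let $\sigma>\rho$ be any date in $x$ with $B_\sigma\notin\Delta$. Put $C'_\sigma=C_\sigma\cap\Lambda'$, and let $y^\sigma$ be the restriction of $x^\sigma$ to $C'_\sigma$. By Claim 1, $y^\sigma$ contains all coordinates of $x$ of date less than $\sigma$, including $t$. Since stage $\sigma$ is active, $y^\sigma$ is an extension of $t$ with all dates less than $\sigma$. So the induction hypothesis applies to $y^\sigma$. By (R4), (R2) and the definition of a task,
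\begin{equation}\label{parent}
C'_\sigma\to C_\sigma\to D_\sigma ,
\end{equation}
and this sequence keeps $C'_\sigma$.

To prove (a), take dates $\tau',\sigma$ in $x$ with $\tau\le\tau'<\sigma$. Then $\tau'$ is a date in $y^\sigma$. The indices of date at most $\tau'$ in $y^\sigma$ include $B_{\tau'}$, which is not in $\Delta$. Statement (a) for $y^\sigma$ gives $D_{\tau'}\lead{B_{\tau'}}C'_\sigma$. With \eqref{parent} we obtain
\begin{equation}\label{between}
D_{\tau'}\lead{B_{\tau'}}D_\sigma .
\end{equation}
If $x$ has a largest date $\sigma$, then $B\subset D_\sigma$ by Claim 1, so $D_\sigma\to B$. This proves (a) when $\sigma=\tau$, and together with \eqref{between} it proves (a) when $\sigma>\tau$. If there is no largest date, choose dates $\tau=\tau_0<\tau_1<\cdots$ cofinal among the countably many dates in $x$. Then $\bigcup_nB_{\tau_n}=B$, and (a) follows from \eqref{between} and \eqref{concat}.

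To prove (b), note that $B\in\Delta$ gives $A\to B$ by (R5). If $B\notin\Delta$, finite character gives a date $\tau\ge\rho$ in $x$ with $B_\tau\notin\Delta$. By (a), $D_\tau\lead{A}B$. If $\tau=\rho$, then $D_\tau=A$ and we are done. If $\tau>\rho$, statement (b) for $y^\tau$ and \eqref{parent} give $A\lead{A}D_\tau$, and we concatenate. This proves Claim 2.

\medskip\noindent\emph{Step 5. No other kernel exists.}
Suppose that $A\subset B$ and that $Q=P[X_{B\setminus A}|X_A]$ exists. We must show that $A\to B$. By (R1) and (R2) we may assume that $A\neq\emptyset$.

The measurable set $\Gamma_B\cap S_B$ has probability one. Hence there is a Borel set $G\subset Z_A$ with $\mu_A(G)=1$ such that, for every $t\in G\cap S_A$, the section of $\Gamma_B\cap S_B$ at $t$ has $Q(t,\cdot)$-measure one. In particular, this section is nonempty.

Choose a compact $W$ of positive measure with $\Phi_\emptyset(\emptyset,u)_A\in G$ for all $u\in W$. As $\emptyset\to A$, the quadruple $(\emptyset,A,\emptyset,W)$ is the task at some stage $\rho$. The point $t=z^\rho_A$ lies in $G\cap S_A$, so some $x\in\Gamma_B\cap S_B$ has $x_A=t$. The restriction of $x$ to $B\cap\Lambda'$ is an extension of $t$, and Claim 2(b) gives $A\lead{A}B\cap\Lambda'$. Also $B\cap\Lambda'\to B$ by (R4) and (R2). Rule (R3) now gives $A\to B$. \qed

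\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{c:derive}]
The existence relation of a family as in condition 1 contains $\mathscr S$. So condition 2 implies condition 1 by (R3).

For the rest, write $A\Rightarrow B$ if some $\mathscr S$-sequence from $A$ to $A\cup B$ keeps $A$. This relation contains $\mathscr H$ and plainly satisfies (R1), (R2), (R4) and (R5).

To check (R3), take a $\Rightarrow$-sequence $(C_\alpha)$ keeping $C_0$. Replace its $\alpha$th step by an $\mathscr S$-sequence from $C_\alpha$ to $C_\alpha\cup C_{\alpha+1}$ keeping $C_\alpha$, followed by the step to $C_{\alpha+1}$. Every term inserted here contains $C_\alpha$, so the condition at the original limit stages is preserved. The total length is countable. We obtain an $\mathscr S$-sequence with the same endpoints that keeps $C_0$.

Theorem \ref{t:main} now provides a family with existence relation $\Rightarrow$. This proves the last assertion, and shows that condition 1 implies condition 2.
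\end{proof}

\begin{proof}[Proof of Corollary \ref{c:finite}]
Assume (R1), (R2) and \eqref{chain}, and let $(C_\alpha)$ be a $\to$-sequence from $A$ keeping $A$. Then $A\to C_\alpha$ by induction. At a successor use \eqref{chain} and (R2). At a limit, the finite set $C_\alpha$ is contained in an earlier term.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:examples}]
Take $N=\emptyset$. Take $\Delta=\{\emptyset\}$ in part 1 and $\Delta=\{I:|I|\le k\}$ in part 2. Only (R3) needs checking, for a sequence from $A\ne\emptyset$ keeping $A$. In part 1, either $A\in\mathscr C$ or the sequence is constant. In part 2, the sequence is constant if $|A|>k$, and otherwise all its terms have at most $k$ elements.
\end{proof}

\subsection{Proof of Theorem \ref{t:ext}}

\emph{Condition 2 implies condition 1.} By assumption there is a transition from $C_n$ to $D_n$ keeping $C_n$. By (J) there is one from $D_n$ to $C_{n+1}$ keeping $D_n\cap C_{n+1}$, since the new coordinates are finitely many real variables. Each $i\notin N$ is kept by all but finitely many of these transitions. Lemma \ref{l:comp} therefore gives a correct law on $\Omega_{\Lambda\setminus N}$.

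Next let $\pi$ be a correct law on some $\Omega_I$, and let $i\in N\setminus I$. For rational $q$, the numbers $P_{F\cup\{i\}}(G\times(-\infty,q])$ define an additive function of the cylinder with base $G\in\mathscr F_F$, $F\subset I$. This function is dominated by $\pi$, so it extends to a measure with a density $g_q$ with respect to $\pi$.

Outside one null set, $q\mapsto g_q$ is nondecreasing and right-continuous on the rationals, with limits $0$ and $1$. This follows from monotone convergence and $\int g_q\,d\pi=P_{\{i\}}((-\infty,q])$. The resulting kernel is a transition from $I$ to $I\cup\{i\}$ keeping $I$. Add the elements of $N$ one at a time and apply Lemma \ref{l:comp}.

\medskip\noindent\emph{Condition 1 implies condition 2.} Let $\mathscr H'$ consist of $\mathscr H$ and all pairs $(\emptyset,F)$ with $F$ finite. Adjoin a new index $a\notin N$. Apply Corollary \ref{c:derive}, with $\Delta=\{\emptyset\}$, to the pairs $(C\cup\{a\},D\cup\{a\})$, $(C,D)\in\mathscr H'$. In the resulting family, the kernels
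\[
Q_F=P[X_F|X_a],\qquad Q_{C,D}=P[X_{D\setminus C}|X_a,X_C]
\]
exist for finite $F\subset\Lambda$ and $(C,D)\in\mathscr H$.

Two versions of a conditional probability into a countably generated space agree as measures almost everywhere. There are countably many finite sets. So, for all $t$ outside one measurable null set, the laws $Q_F(t,\cdot)$ form a consistent system and
\[
Q_D(t,dx\,dy)=Q_C(t,dx)\,Q_{C,D}((t,x),dy),\qquad (C,D)\in\mathscr H .
\]
By condition 1, each of these systems extends to a law $Q(t,\cdot)$. By the monotone class theorem, $Q$ is measurable in $t$ and is a version of $P[X_\Lambda|X_a]$.

Corollary \ref{c:derive} now gives a sequence from $\{a\}$ to $\Lambda\cup\{a\}$ keeping $\{a\}$. Deleting $a$, we obtain a sequence $(E_\alpha)_{\alpha\le\theta}$ from $\emptyset$ to $\Lambda$. Put
\[
\Theta=\{\alpha<\theta:(E_\alpha,E_{\alpha+1})\in\mathscr H'\}.
\]
For $\alpha\notin\Theta$ we have $E_{\alpha+1}\subset E_\alpha\cup N$, so $E_\alpha\setminus N$ is nonincreasing along any stretch with no step in $\Theta$. For $\alpha\in\Theta$, both $E_\alpha$ and $E_{\alpha+1}$ are finite. Since $\Lambda\setminus N$ is infinite, $\Theta$ is nonempty and has no largest element. Its supremum $\lambda$ is a limit ordinal with $\Lambda\setminus N\subset E_\lambda$.

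For $\gamma<\beta$ in $\Theta$, write $\gamma\prec\beta$ if $E_\beta\subset E_{\gamma+1}\cup N$. Fix $\alpha\in\Theta$. Induction on $\xi>\alpha$ shows that each finite subset of $E_\xi\setminus N$ lies in $E_{\gamma+1}$ for some $\gamma\in\Theta\cap[\alpha,\xi)$. Hence every $\beta>\alpha$ in $\Theta$ has a $\prec$-predecessor in $\Theta\cap[\alpha,\beta)$. As ordinals cannot decrease forever, a finite $\prec$-chain leads from $\alpha$ to $\beta$.

Joining such chains along a sequence cofinal in $\Theta$ gives $\gamma_1\prec\gamma_2\prec\cdots$ with supremum $\lambda$. Put $(C_n,D_n)=(E_{\gamma_n},E_{\gamma_n+1})$. Then $C_{n+1}\subset D_n\cup N$, and each $i\notin N$ lies in $C_n$ for large $n$. In particular, for large $n$ we have $C_n\ne\emptyset$ and so $(C_n,D_n)\in\mathscr H$. Discarding finitely many terms gives condition 2. \qed

\subsection{Proof of Theorem \ref{t:long}}
Choose a countable limit ordinal $\theta>\eta$ such that $\alpha+\beta<\theta$ whenever $\alpha,\beta<\theta$. Let $\Lambda$ consist of distinct symbols $a$ and $u_\beta,v_\beta$ for $\beta<\theta$. For $\alpha\le\theta$ and $E\subset\Lambda$ put
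\[
C_\alpha=\{a\}\cup\{u_\beta:\beta<\alpha\}\cup\{v_\beta:\alpha\le\beta<\theta\},\qquad r(E)=\sup\{\beta+1:u_\beta\in E\}.
\]
Declare $C\to D$ in exactly the following cases:
\begin{itemize}
\item $C=\emptyset$ or $D\subset C$;
\item $C=\{a\}$ and $r(D)<\theta$;
\item $C=C_\alpha$ with $\alpha<\theta$, and $D\subset C_\alpha\cup\{u_\alpha\}$.
\end{itemize}
Rules (R1) and (R2) hold. The sequence $\{a\},C_0,C_1,\dots,C_\theta$ violates (R3), so $\to$ is not an existence relation.

Now take a $\to$-sequence $(E_\xi)$ of length at most $\eta$ from $A\ne\emptyset$ keeping $A$. If $A=C_\alpha$ with $\alpha<\theta$, its terms lie in $C_\alpha\cup\{u_\alpha\}$, since that set is not of the form $C_\beta$. For every other $A\ne\{a\}$ the sequence is constant.

Let $A=\{a\}$. We show by induction that $r(E_\xi)<\theta$. The successor step holds because $r(E_{\xi+1})\le r(E_\xi)+1$ unless $E_\xi=\{a\}$. Let $\xi$ be a limit. If terms equal to $\{a\}$ occur cofinally below $\xi$, then $E_\xi=\{a\}$. Otherwise none occurs in some interval $[\zeta,\xi)$. On that interval $r$ increases by at most one in each step, and at a limit it is at most the supremum of its earlier values in the interval. Hence $r(E_\xi)\le r(E_\zeta)+\eta<\theta$. \qed

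\subsection{Proof of Theorem \ref{t:unc}}
Rules (R1) and (R2) are clear. A sequence from an infinite $A$ keeping $A$ is constant. For a sequence from a finite $A\ne\emptyset$ keeping $A$, suppose that $C_\lambda$ is the first uncountable term. Then $\lambda$ is a limit. Finite terms occur cofinally below $\lambda$, since otherwise the sequence is eventually nonincreasing there. If $\lambda$ has countable cofinality, $C_\lambda$ lies in a countable union of finite sets. If not, every countable subset of $C_\lambda$ lies in one finite term. Both are impossible, so (R3) holds.

Write $\Lambda=\{a\}\cup\omega_1$, and suppose that a family with countably generated $\sigma$-fields has this existence relation. Let $Q_F=P[X_F|X_a]$ for finite $F\subset\omega_1$. As in the proof of Theorem \ref{t:ext}, each $\xi<\omega_1$ has a null set $G_\xi\in\mathscr F_a$ with the following property. For $t\notin G_\xi$, the laws $Q_F(t,\cdot)$, $F\subset\xi+1$, are consistent and have all their conditional probabilities.

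Put $\Lambda_t=\{\xi:t\notin G_\xi\}$. Taking $\xi=\max F$ shows that the same property holds for the laws $Q_F(t,\cdot)$ with $F\subset\Lambda_t$. By (IT) they extend to every countable subset of $\Lambda_t$. They therefore extend to $\Omega_{\Lambda_t}$, since each measurable set depends on countably many coordinates. Let $Q(t,\cdot)$ be the product of this extension with fixed point masses at the other indices of $\omega_1$.

For finite $F$, the set $F\cap\Lambda_t$ depends measurably on $t$, and hence so does the $F$-marginal of $Q(t,\cdot)$. This marginal equals $Q_F(t,\cdot)$ outside $\bigcup_{\xi\in F}G_\xi$. By the monotone class theorem, $Q$ is a conditional probability $P[X_{\omega_1}|X_a]$. This contradicts $\{a\}\not\to\Lambda$. \qed

\end{document}
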